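\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[text={440pt,575pt},centering]{geometry}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\hI}{\widehat{\mathsf{I}}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title[A short proof for invariance-regularized least squares]{A Short Proof of Causal Parent Recovery by Invariance-Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The causal parents of a response can be estimated by penalizing predictor sets whose least-squares coefficients and risks vary across environments. Zhang, Mazumder and Taeb proved non-asymptotic estimation and support recovery guarantees for such an estimator. We give a short, self-contained proof of these guarantees, including the versions for early stopping. The proof uses one concentration event and a split into two cases. Far from the causal coefficient vector, the prediction risk alone dominates the gain from spurious variables. Near it, the square root of the invariance score is a Lipschitz function of second moments. The argument also removes the growth condition on the causal coefficients. We complement it with a short proof of the accompanying bootstrap testing theorem.
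\end{abstract}

\maketitle

\section{Introduction}

A regression fitted to one distribution may rely on variables that predict the response without causing it. Observing the same system in several environments can expose such variables, because the regression on the causal parents stays fixed while other regressions tend to move. \citet{peters} turned this observation into a testing procedure. \citet{fan} turned it into a penalized least-squares estimator with finite-sample guarantees.

\citet*{zmt}, henceforth ZMT, require that both the least-squares coefficients and the least-squares risks agree across environments. They call this LSCR invariance, and they measure its failure by a score that can be optimized by convex mixed-integer programming. The score serves two tasks:
\begin{itemize}
\item[(T1)] estimating the causal coefficients $\beta^\star$ and their support $S^\star$, when these are identifiable;
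\item[(T2)] reporting a subset of $S^\star$ with error control, whether or not they are.
\end{itemize}
Our subject is their main finite-sample result, which concerns (T1) and is stated in two parts: an error bound (their Theorem~2) and exact support recovery (their Theorem~3). We also treat their remaining theorem (Theorem~4), which concerns (T2).

\subsection{Gaps and our contributions}

The only earlier proof that we know of is in Appendix~E of ZMT. It bounds the population objective from below and then controls the sampling error of each term over all sparse coefficient vectors $\beta$. The bound for the score contains a term proportional to $\|\beta-\beta^\star\|_2^4$, whereas the population bound is quadratic. To absorb this term, ZMT prove an additional estimate on pooled least-squares solutions and restrict the growth of $\|\beta^\star\|_2$.

We show that global control of the score is unnecessary. The score is needed only to offset the correlation between spurious predictors and the noise, and this correlation is bounded by a constant. Outside a ball of constant radius around $\beta^\star$, the curvature of the risk already offsets it, so the score can be dropped. Inside the ball, all relevant second moments are bounded, and the stability of the score can be read off the formula for least squares. This gives one inequality, \eqref{eq:master} below, from which both parts of the result follow at once. Table~\ref{tab:compare} compares the two proofs.

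\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
 & ZMT & This paper\\
\midrule
Auxiliary lemmas & eight & two\\
Concentration events & four & one\\
Uses Lemma C.7 of \citet{fan} & yes & no\\
Growth condition on $\|\beta^\star\|_2$ & yes & no\\
Support recovery & three restricted problems & one substitution\\
Probability & $1-7/p$ & $1-1/p$\\
\bottomrule
\end{tabular}
\medskip
\caption{\small The two proofs of the guarantees for (T1).}
\label{tab:compare}
\end{table}

For (T2), ZMT analyze the bootstrap jointly over all invariant sets that omit the tested variable. Their statistic is a minimum over sets and their threshold comes from a maximum over sets, so it is enough to analyze one set. This removes a hypothesis and improves the familywise error bound from $\alpha$ to $\alpha/p$.

Section~\ref{sec:setup} describes the model and the score. Sections~\ref{sec:task1} and~\ref{sec:task2} state the results and explain how they contain those of ZMT. Section~\ref{sec:discussion} concludes. Complete proofs are in Appendices~\ref{app:task1} and~\ref{app:task2}.

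\subsection{Other related literature}
Our arguments draw on three lines of work.

\smallskip
\noindent\textbf{Invariance-regularized estimation.}
The idea of absorbing the bias of the pooled risk into an invariance penalty, and the form of the threshold for the penalty, are due to \citet{fan}. From ZMT we keep the device of centering a regression at a candidate vector $\beta$, and the count of missed and added variables in support recovery. Our triangle inequality for the root of the score corresponds to a Cauchy--Schwarz step in their proof. Localizing an estimator by the growth of its risk is a standard technique. \citet{feng} use it for a different invariance penalty in generalized linear models, with a ball around the origin of radius larger than $\|\beta^\star\|_2$. Our ball is centered at $\beta^\star$, and its radius does not involve $\beta^\star$.

\smallskip
\noindent\textbf{Concentration of sparse Gram matrices.}
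Lemma~\ref{lem:gram} is the usual net argument for restricted isometries \citep{bddw,vershynin}, applied to the covariates and the noise together.

\smallskip
\noindent\textbf{Error control through one invariant set.}
The variable-wise tests of ZMT follow \citet{martinet}. That coverage depends only on accepting $S^\star$ is the argument of \citet{peters}. \citet{li} point out that variable-wise invariance tests therefore need no multiplicity correction. We carry this reasoning over to the bootstrap thresholds of ZMT.

\subsection{Notation}
Subscripts by a set denote subvectors $v_S$ and principal submatrices $M_S$. We write $\|\cdot\|_\op$ for the operator norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, $\triangle$ for symmetric difference and $\rightsquigarrow$ for weak convergence. A hat on a moment denotes the corresponding sample moment. The constants $C,C_0,C_1,C_2$ depend only on the four constants in Assumption~\ref{ass:regular}, and $C$ may change between occurrences.

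\section{Setup: linear model and invariance score}\label{sec:setup}

\subsection{Linear structural causal model}
Let $p\ge2$, and let $\cE$ be a finite set of at least two environments. In environment $e$, the covariates $X^e\in\R^p$ and the response $Y^e$ satisfy
\[
Y^e=\beta^{\star\top}X^e+\varepsilon^e,\qquad S^\star=\supp(\beta^\star),\qquad s^\star=|S^\star|.
\]
The noise $\varepsilon^e$ has mean zero, is independent of $X^e_{S^\star}$, and has the same law in all environments. It may be correlated with the other covariates. The matrices $\Sigma^e=\E[X^eX^{e\top}]$ are positive definite. We observe $n^e$ independent copies of $(X^e,Y^e)$, independently across environments, and we put $n=\min_e n^e$ and $n^\star=\sum_e n^e$.

\subsection{The invariance score as a squared seminorm}
For $S\subseteq[p]$, let $\beta^{e,S}$ minimize $\E(Y^e-\beta^\top X^e)^2$ over vectors supported in $S$, and let $\nu^{e,S}$ be the minimum. Their sample versions are $\widehat\beta^{e,S}$ and $\widehat\nu^{e,S}$. If a sample Gram matrix is singular, we use its pseudoinverse. Given $\rho>0$ and positive weights $\omega^{e,f}$ with $\sum_{e<f}\omega^{e,f}=1$, the score of ZMT is $\I(S)=\I_1(S)+\rho\,\I_2(S)$, where
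\[
\I_1(S)=\sum_{e<f}\omega^{e,f}\|\beta^{e,S}-\beta^{f,S}\|_2^2,\qquad
\I_2(S)=\sum_{e<f}\omega^{e,f}(\nu^{e,S}-\nu^{f,S})^2 .
\]
Its sample version is $\hI(S)$. A set is \emph{invariant} if $\I(S)=0$. The set $S^\star$ is invariant, since $\beta^{e,S^\star}=\beta^\star$ and $\nu^{e,S^\star}=\E(\varepsilon^e)^2$ do not depend on $e$.

On families of vectors $v=(v^e)_{e\in\cE}$, define the seminorm
\[
\|v\|_\omega=\Big(\sum_{e<f}\omega^{e,f}\|v^e-v^f\|_2^2\Big)^{1/2}\le 2\max_e\|v^e\|_2 .
\]
Put $\theta^{e,S}=(\beta^{e,S}_S,\sqrt\rho\,\nu^{e,S})$ and $\theta^S=(\theta^{e,S})_{e\in\cE}$, and define $\widehat\theta^S$ in the same way. Then $\I(S)=\|\theta^S\|_\omega^2$ and $\hI(S)=\|\widehat\theta^S\|_\omega^2$, so the triangle inequality gives
\begin{equation}\label{eq:triangle}
\Big|\sqrt{\hI(S)}-\sqrt{\I(S)}\Big|\le 2\max_e\|\widehat\theta^{e,S}-\theta^{e,S}\|_2 .
\end{equation}

\section{Task 1: estimation and recovery of the causal parents}\label{sec:task1}

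Fix an integer $s_n\ge\max(s^\star,1)$ and positive weights $\omega^e$ that sum to one. A pair $(\beta,S)$ is \emph{feasible} if $\supp(\beta)\subseteq S$ and $|S|\le s_n$. For $\gamma,\lambda_n\ge0$, the estimator of ZMT minimizes
\begin{equation}\label{eq:objective}
\hR(\beta)+\gamma\hI(S)+\lambda_n|S|,\qquad\text{where}\quad
\hR(\beta)=\sum_{e\in\cE}\frac{\omega^e}{n^e}\sum_{i=1}^{n^e}(Y^e_i-\beta^\top X^e_i)^2,
\end{equation}
over feasible pairs. We call a feasible pair \emph{$\tau$-optimal} if its objective exceeds the minimum by at most $\tau\ge0$. Exact minimizers are $0$-optimal. A solver stopped at optimality gap $\tau^{\rm early}$ returns a $\tau^{\rm early}$-optimal pair.

\subsection{Identifiability in population}
Let $\kappa_L>0$ be a lower bound on the eigenvalues of all $\Sigma^e$, and define the pooled bias vector
\[
b=\sum_{e\in\cE}\omega^e\,\E[X^e\varepsilon^e].
\]
The model implies $b_{S^\star}=0$.

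\begin{assumption}[Identification]\label{ass:ident}
Every set $S$ with $|S|\le s_n$ satisfies $\|b_S\|_2^2\le\frac{\kappa_L}{2}\,\gamma\,\I(S)$.
\end{assumption}

This is a slight weakening of the hypotheses of ZMT. They assume that $\I(S)>0$ whenever $b_S\ne0$, and that for some $\epsilon>0$,
\[
\min(\gamma,\gamma\rho)\ge2\gamma^\star+\epsilon,\qquad
\gamma^\star=\sup_{S:\,b_S\neq0}\frac{\|b_S\|_2^2}{\kappa_L\{\I_1(S)+\I_2(S)\}} .
\]
Since $\gamma\I\ge\min(\gamma,\gamma\rho)(\I_1+\I_2)$, Assumption~\ref{ass:ident} follows from the definition of $\gamma^\star$ when $b_S\ne0$. It is trivial when $b_S=0$.

\subsection{Finite-sample guarantees}
The regularity conditions are those of ZMT.

\begin{assumption}[Regularity]\label{ass:regular}
There are positive constants $\kappa_L,\kappa_U,\sigma_x,\sigma_\varepsilon$ such that, for all $e\in\cE$, $v\in\R^p$ and $t\in\R$,
\[
\kappa_LI_p\preceq\Sigma^e\preceq\kappa_UI_p,\qquad
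\E\exp\{v^\top(\Sigma^e)^{-1/2}X^e\}\le \exp(\sigma_x^2\|v\|_2^2/2),\qquad
\E\exp(t\varepsilon^e)\le \exp(\sigma_\varepsilon^2t^2/2).
\]
\end{assumption}

Write
\[
r_n^2=\frac{s_n\log p+\log|\cE|}{n},\qquad \bar\gamma=1+\gamma(1+\rho).
\]

\begin{theorem}[Estimation]\label{thm:estimation}
Under Assumptions~\ref{ass:ident} and~\ref{ass:regular}, there are constants $C_1,C_2$ with the following property. If $n\ge C_1(s_n\log p+\log|\cE|)$, then on an event of probability at least $1-1/p$, for all $\lambda_n,\tau\ge0$, every $\tau$-optimal pair $(\widehat\beta,\widehat S)$ satisfies
\[
\|\widehat\beta-\beta^\star\|_2^2\le\frac4{\kappa_L}\big(\lambda_ns^\star+C_2\bar\gamma r_n^2+\tau\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:estimation}. As $s^\star\le s_n$, the choices $\tau=0$ and $\tau=\tau^{\rm early}$ give the two parts of Theorem~2 of ZMT, where $\gamma$ and $\rho$ are absorbed into the constants. Their Assumption~3 also requires $\|\beta^\star\|_2^2\lesssim r_n^{-(2-\delta)}$ for some $\delta\in(0,2)$. Here $\|\beta^\star\|_2$ is unrestricted. Moreover, $\widehat\beta$ need not be the pooled least-squares fit on $\widehat S$, and $C_1$ does not depend on $\gamma$ or $\rho$.

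\begin{theorem}[Support recovery]\label{thm:support}
In the setting of Theorem~\ref{thm:estimation}, suppose that $|\beta^\star_j|^2\ge8\lambda_n/\kappa_L$ for all $j\in S^\star$. On the same event, every $\tau$-optimal pair satisfies
\[
\lambda_n\,|\widehat S\,\triangle\,S^\star|\le C_2\bar\gamma r_n^2+\tau .
\]
In particular, $\widehat S=S^\star$ whenever $\lambda_n>C_2\bar\gamma r_n^2+\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:support}. This gives both parts of Theorem~3 of ZMT, which assumes $\min_{j\in S^\star}|\beta_j^\star|^2\gtrsim\lambda_n+r_n^2$, $\lambda_n\gtrsim r_n^2$ and $\tau^{\rm early}\lesssim r_n^2$. As their proofs also require, we read their lower bounds on the sample size, the signal and $\lambda_n$ as holding with sufficiently large constants.

\section{Task 2: testing for causal parents}\label{sec:task2}

In this section $p$, $\cE$, $\rho$ and the distributions are fixed, and $n\to\infty$. The weights $\omega^{e,f}$ converge to positive limits. Under the conditions below, this covers both fixed weights and the default $\omega^{e,f}\propto n^en^f$ of ZMT.

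Let $\mathcal S_k$ be the collection of invariant sets that omit $k$. The hypothesis $H_{0,k}$ states that $\mathcal S_k$ is nonempty, and it is tested with
\[
\widehat T(k)=\min_{S\not\ni k}\,n^\star\,\hI(S).
\]
Algorithm~1 of ZMT calibrates this statistic using a candidate collection $\mathcal S_k^\circ$. In our notation it reads as follows. With residuals $\widehat u^{e,S}_i=Y^e_i-X_i^{e\top}\widehat\beta^{e,S}$ and independent standard normal multipliers $\xi^e_{i,\ell}$, set
\[
\widehat\psi^{e,S}_i=\Big((\widehat\Sigma^e_S)^{-1}X^e_{S,i}\widehat u^{e,S}_i,\ \sqrt\rho\,\big\{(\widehat u^{e,S}_i)^2-\widehat\nu^{e,S}\big\}\Big),\qquad
W^S_\ell=\Big(\frac{\sqrt{n^\star}}{n^e}\sum_{i=1}^{n^e}\xi^e_{i,\ell}\,\widehat\psi^{e,S}_i\Big)_{e\in\cE}.
\]
For $\alpha\in(0,1)$, the threshold $\widehat q_k$ is the empirical $(1-\alpha/p)$-quantile of the values $\max_{S\in\mathcal S^\circ_k}\|W^S_\ell\|_\omega^2$, $\ell=1,\dots,B_n$. The reported set is $\widehat S(\cE)=\{k:\widehat T(k)>\widehat q_k\}$.

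\begin{theorem}[Type-I error]\label{thm:test}
Suppose that $B_n\to\infty$, and that $\E[\|X^e\|_2^4+|Y^e|^4]<\infty$ and $n^e/n^\star\to\pi_e\in(0,1)$ for all $e$. Let $A$ be an invariant set, and let $\mathcal K\subseteq[p]\setminus A$ be such that $\PP(A\in\mathcal S_k^\circ)\to1$ for each $k\in\mathcal K$. Then
\[
\PP\big(\widehat T(k)>\widehat q_k\text{ for some }k\in\mathcal K\big)\le\alpha/p+o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:task2}. Theorem~4 of ZMT assumes $\mathcal S^\circ_k\supseteq\mathcal S_k$. Under $H_{0,k}$, taking $\mathcal K=\{k\}$ and any $A\in\mathcal S_k$ gives their level $\alpha/p$ for a single test. Taking $A=S^\star$ and $\mathcal K=[p]\setminus S^\star$ gives
\[
\liminf_{n\to\infty}\PP\big(\widehat S(\cE)\subseteq S^\star\big)\ge1-\alpha/p,
\]
which implies their bound $1-\alpha$. We do not need their further hypothesis that the set attaining $\widehat T(k)$ is invariant. ZMT also sketch a modified bootstrap for an extended score, which we do not consider.

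\section{Discussion}\label{sec:discussion}

The proof for (T1) is deterministic once the sparse second moments of $(X^e,\varepsilon^e)$ concentrate, and sub-Gaussianity enters only through Lemma~\ref{lem:gram} and the bound on the noise variance. As in ZMT, the rate is governed by the smallest environment. We have not addressed when it can be improved to the pooled sample size.

For (T2), the division of $\alpha$ by $p$ is not needed for asymptotic familywise control. Theorem~\ref{thm:test} also allows the candidate collections to be computed from the testing data, provided that they contain $A$ with probability tending to one.

\appendix

\section{Proofs of results in Section~\ref{sec:task1}}\label{app:task1}

Let $Z^e=(X^e,\varepsilon^e)\in\R^{p+1}$ and $M^e=\E[Z^eZ^{e\top}]$. Assumption~\ref{ass:regular} gives $\E(\varepsilon^e)^2\le\sigma_\varepsilon^2$, and so $\|M^e\|_\op\le L:=\kappa_U+\sigma_\varepsilon^2$ by Cauchy--Schwarz. Since $b$ is a block of $\sum_e\omega^eM^e$, we also have $\|b\|_2\le L$. The radius of our ball is
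\[
D=4L/\kappa_L .
\]

\subsection{Preliminary results}

\begin{lemma}\label{lem:gram}
There are constants $C_0,C_1$ such that, if $n\ge C_1(s_n\log p+\log|\cE|)$, then $\eta:=C_0r_n\le\kappa_L/8$ and the event
\[
\mathcal T=\big\{\|\widehat M^e_J-M^e_J\|_\op\le\eta\ \text{ for all }e\in\cE\text{ and }J\subseteq[p+1]\text{ with }|J|\le2s_n+1\big\}
\]
has probability at least $1-1/p$.
\end{lemma}

\begin{proof}
We use two standard facts from \citet{vershynin}.
\begin{itemize}
\item[(i)] The unit sphere of $\R^m$ has a subset $\mathcal N$ of size at most $9^m$ such that $\|H\|_\op\le2\max_{v\in\mathcal N}|v^\top Hv|$ for all symmetric $H$ (Lemmas 5.2 and 5.4).
\item[(ii)] If $\zeta_1,\dots,\zeta_N$ are i.i.d.\ with $\|\zeta_1\|_{\psi_2}\le K$ and $0\le t\le K^2$, then $|N^{-1}\sum_i\zeta_i^2-\E\zeta_1^2|$ exceeds $t$ with probability at most $2\exp(-cNt^2/K^4)$, where $c>0$ is absolute (Bernstein's inequality; Lemma 5.14, Corollary 5.17 and Remark 5.18).
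\end{itemize}
By Assumption~\ref{ass:regular} and the triangle inequality, there is a constant $K$ with $\|v^\top Z^e\|_{\psi_2}\le K$ for all $e$ and all unit vectors $v$. It suffices to consider sets $J$ of size $m=\min(2s_n+1,p+1)$. If $\eta\le K^2$, a union bound over $e$, $J$ and $\mathcal N$ gives
\[
\PP(\mathcal T^c)\le2|\cE|\,\{9(p+1)\}^{2s_n+1}\exp\{-cn\eta^2/(4K^4)\}.
\]
Since $n\eta^2=C_0^2(s_n\log p+\log|\cE|)$, this is at most $1/p$ for a large constant $C_0$. Now choose $C_1$ so that $\eta\le C_0/\sqrt{C_1}\le\min(K^2,\kappa_L/8)$.
\end{proof}

The rest of this appendix is deterministic and takes place on $\mathcal T$.

\begin{lemma}\label{lem:stable}
If $(\beta,S)$ is feasible and $\|\beta-\beta^\star\|_2\le D$, then
\[
\Big|\sqrt{\gamma\hI(S)}-\sqrt{\gamma\I(S)}\Big|\le C\sqrt{\bar\gamma}\,\eta .
\]
\end{lemma}

\begin{proof}
Fix $e$, and let $U=Y^e-\beta^\top X^e=\varepsilon^e-(\beta-\beta^\star)^\top X^e$. The vector $(X^e_S,U)$ is the image of $(X^e_{S\cup S^\star},\varepsilon^e)$, which has at most $2s_n+1$ coordinates, under a linear map of norm at most $1+D$. Hence its moments
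\[
\Sigma^e_S,\qquad h=\E[X^e_SU],\qquad w=\E U^2
\]
have norm at most $(1+D)^2L$, and each is within $(1+D)^2\eta$ of its sample version. Both $\Sigma^e_S$ and $\widehat\Sigma^e_S$ have eigenvalues at least $\kappa_L-\eta\ge\kappa_L/2$. Their inverses therefore have norm at most $2/\kappa_L$, and they differ by at most $C\eta$ because $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$.

As $\beta$ is supported in $S$, regressing $U$ instead of $Y^e$ on $X^e_S$ subtracts $\beta_S$ from the coefficients and leaves the residuals unchanged. Thus
\[
\beta^{e,S}_S-\beta_S=(\Sigma^e_S)^{-1}h,\qquad \nu^{e,S}=w-h^\top(\Sigma^e_S)^{-1}h,
\]
and the same formulas hold in the sample. Every factor on the right has norm at most $C$, and it moves by at most $C\eta$ in passing to the sample. So $\|\widehat\theta^{e,S}-\theta^{e,S}\|_2\le C\sqrt{1+\rho}\,\eta$, and \eqref{eq:triangle} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:estimation}}\label{app:estimation}

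\begin{proof}
Let $(\beta,S)$ be feasible, and put $\Delta=\beta-\beta^\star$ and $d=\|\Delta\|_2$.

\smallskip
\textit{\textbf{Step I.}} Expand the risk. The vector $\Delta$ is supported in $S\cup S^\star$ and $b_{S^\star}=0$, so $b^\top\Delta\le d\|b_S\|_2$. By the definition of $\mathcal T$,
\begin{equation}\label{eq:risk}
\hR(\beta)-\hR(\beta^\star)=\sum_e\omega^e\Delta^\top\widehat\Sigma^e\Delta-2\,\widehat b^{\,\top}\Delta
\ge(\kappa_L-\eta)d^2-2\eta d-2d\|b_S\|_2 .
\end{equation}

\textit{\textbf{Step II.}} Absorb the bias. We claim that
\begin{equation}\label{eq:bias}
2d\|b_S\|_2\le\frac{\kappa_L}2d^2+\gamma\hI(S)+C\sqrt{\bar\gamma}\,\eta d .
\end{equation}
If $d>D$, the first term on the right suffices, since $2d\|b_S\|_2\le2Ld\le\kappa_Ld^2/2$. If $d\le D$, then Assumption~\ref{ass:ident} and Lemma~\ref{lem:stable} give
\[
2d\|b_S\|_2\le d\sqrt{2\kappa_L\gamma\I(S)}\le d\sqrt{2\kappa_L\gamma\hI(S)}+C\sqrt{\bar\gamma}\,\eta d,
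\]
and \eqref{eq:bias} follows from $2xy\le x^2+y^2$ with $x^2=\kappa_Ld^2/2$ and $y^2=\gamma\hI(S)$.

\smallskip
\textit{\textbf{Step III.}} Compare with $(\beta^\star,S^\star)$. Combine \eqref{eq:risk} and \eqref{eq:bias}, then use $\eta\le\kappa_L/8$ and $2xy\le x^2+y^2$ once more:
\[
\hR(\beta)-\hR(\beta^\star)+\gamma\hI(S)\ge\frac{3\kappa_L}8d^2-C\sqrt{\bar\gamma}\,\eta d\ge\frac{\kappa_L}4d^2-C\bar\gamma\eta^2 .
\]
The pair $(\beta^\star,S^\star)$ is feasible and $\I(S^\star)=0$, so Lemma~\ref{lem:stable} gives $\gamma\hI(S^\star)\le C\bar\gamma\eta^2$. The objective \eqref{eq:objective} at a $\tau$-optimal pair $(\widehat\beta,\widehat S)$ exceeds its value at $(\beta^\star,S^\star)$ by at most $\tau$. Therefore
\begin{equation}\label{eq:master}
\frac{\kappa_L}4\|\widehat\beta-\beta^\star\|_2^2+\lambda_n\big(|\widehat S|-s^\star\big)\le C_2\bar\gamma r_n^2+\tau .
\end{equation}
Dropping the nonnegative term $\lambda_n|\widehat S|$ proves the theorem.
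\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}\label{app:support}

\begin{proof}
The vector $\widehat\beta$ vanishes on $S^\star\setminus\widehat S$, so the first term in \eqref{eq:master} is at least $2\lambda_n|S^\star\setminus\widehat S|$. The second equals $\lambda_n|\widehat S\setminus S^\star|-\lambda_n|S^\star\setminus\widehat S|$. Their sum is at least $\lambda_n|\widehat S\,\triangle\,S^\star|$.
\end{proof}

\section{Proof of the result in Section~\ref{sec:task2}}\label{app:task2}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\widehat q$ be the empirical $(1-\alpha/p)$-quantile of $\|W^A_\ell\|_\omega^2$, $\ell\le B_n$. For $k\in\mathcal K$ we have $\widehat T(k)\le n^\star\hI(A)$, and $\widehat q_k\ge\widehat q$ whenever $A\in\mathcal S_k^\circ$. It is therefore enough to prove
\begin{equation}\label{eq:oneset}
\PP\big(n^\star\hI(A)>\widehat q\,\big)\le\alpha/p+o(1).
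\end{equation}

\textit{\textbf{Step I.}} Find the common limit. Let $u^e=Y^e-X^{e\top}\beta^{e,A}$ and
\[
\psi^e=\Big((\Sigma^e_A)^{-1}X^e_Au^e,\ \sqrt\rho\,\{(u^e)^2-\nu^{e,A}\}\Big).
\]
This vector has mean zero and a finite covariance matrix $\Gamma^e$. With $g^e=(n^e)^{-1}\sum_iX^e_{A,i}u^e_i=O_\PP(n^{-1/2})$, the normal equations give
\begin{equation}\label{eq:ols}
\widehat\beta^{e,A}_A-\beta^{e,A}_A=(\widehat\Sigma^e_A)^{-1}g^e,\qquad
\widehat\nu^{e,A}=\frac1{n^e}\sum_i(u^e_i)^2-g^{e\top}(\widehat\Sigma^e_A)^{-1}g^e
\end{equation}
whenever $\widehat\Sigma^e_A$ is invertible, which holds with probability tending to one. Hence $\widehat\theta^{e,A}-\theta^{e,A}$ is the sample mean of $\psi^e$ up to $o_\PP(n^{-1/2})$. By the central limit theorem, $\sqrt{n^\star}(\widehat\theta^A-\theta^A)\rightsquigarrow W$, where $W$ has independent blocks $W^e\sim N(0,\Gamma^e/\pi_e)$. Since $\theta^{e,A}$ does not depend on $e$,
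\[
n^\star\hI(A)=\|\sqrt{n^\star}(\widehat\theta^A-\theta^A)\|_\omega^2\rightsquigarrow V:=\|W\|_{\omega_\infty}^2,
\]
where $\omega_\infty$ denotes the limiting weights.

Given the data, the $W^A_\ell$ are i.i.d.\ centered Gaussian vectors with independent blocks of covariance $n^\star(n^e)^{-2}\sum_i\widehat\psi^{e,A}_i(\widehat\psi^{e,A}_i)^\top$. This matrix is a polynomial in $n^\star/n^e$, $\widehat\theta^{e,A}$, $(\widehat\Sigma^e_A)^{-1}$ and the sample moments of $(X^e,Y^e)$ of degree at most four. So it converges in probability to $\Gamma^e/\pi_e$. The conditional law of $\|W^A_\ell\|_\omega^2$ thus converges weakly, in probability, to the law of $V$.

\smallskip
\textit{\textbf{Step II.}} Compare quantiles. The variable $V$ is a nonnegative linear combination of independent $\chi^2_1$ variables. Either its distribution function $G$ is continuous, or $V=0$ almost surely.

In the first case, fix $t$ with $G(t)<1-\alpha/p$. The fraction of $\ell\le B_n$ with $\|W^A_\ell\|_\omega^2\le t$ has conditional mean $G(t)+o_\PP(1)$ and conditional variance at most $1/B_n$. Hence $\PP(\widehat q>t)\to1$, and the probability in \eqref{eq:oneset} is at most $1-G(t)+o(1)$. Letting $G(t)$ increase to $1-\alpha/p$ proves \eqref{eq:oneset}.

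In the second case, $\E V=\sum_{e<f}\omega^{e,f}_\infty(\tr\Gamma^e/\pi_e+\tr\Gamma^f/\pi_f)=0$, so every $\psi^e$ vanishes almost surely. Then $g^e=0$ and $(u^e_i)^2=\nu^{e,A}$. By \eqref{eq:ols}, $\widehat\theta^A=\theta^A$ with probability tending to one. On that event $n^\star\hI(A)=0\le\widehat q$, so \eqref{eq:oneset} holds again.
\end{proof}

\end{document}
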